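# Recentering and ReLU, Simplified

Claude

*Autonomous unpublished manuscript*

## Abstract

Nachum, Bondaschi, Gastpar and Khina (2024) introduced a model of a deep network that retains two components of a batch-normalized layer: *recentering* and the *ReLU non-linearity*. Their main theorem says that the interior points of the batch align, while an extreme point becomes much longer than they are and almost orthogonal to them. The original proof classifies neurons by the number of distinct values they output and estimates the contribution of each class. We give a short proof that follows three distances instead. After rescaling, the distance between the two extreme points can only decrease, and the distance from each extreme point to its neighbor can only increase. An exact formula for the decrease then forces the limiting geometry. The argument proves the whole theorem, with optimal constants.

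## Introduction

Batch normalization (BN) [3] couples the inputs of a neural network through the mean and the variance of the batch. Nachum et al. [4] asked what the mean alone does when its subtraction is followed by ReLU. In their simplified model, the input $X^{(0)}$ is a row of $n$ numbers, and layer $t$ holds a $2^t\times n$ matrix $X^{(t)}=(\mathbf x_1^{(t)}|\cdots|\mathbf x_n^{(t)})$ with one column per data point. The next layer is obtained in three steps:

1. Subtract the mean $\bar{\mathbf x}^{(t)}=\frac1n\sum_k\mathbf x_k^{(t)}$ from every column.
2. Stack the resulting matrix on top of its negative.
3. Apply $\operatorname{ReLU}(z)=\max(z,0)$ to every entry.

That is,

$$
\mathbf x_k^{(t+1)}=\begin{pmatrix}\operatorname{ReLU}(\mathbf x_k^{(t)}-\bar{\mathbf x}^{(t)})\\ \operatorname{ReLU}(\bar{\mathbf x}^{(t)}-\mathbf x_k^{(t)})\end{pmatrix}. \tag{1}
$$

The main theorem of [4], stated in Section III of that paper, describes the angles and the norm ratios of these columns as $t\to\infty$.

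### Our Contribution

The proof in [4] has three stages. The first shows, by a case analysis of infinite sequences of transformations, that every row eventually takes at most three values (Appendix C there). The second sums over the descendants of the two-valued rows and compares their decay rates (Appendix D). The third redoes the estimates for three-valued rows, with a separate treatment of the points $2$ and $n-1$ (Appendix E).

We replace all three stages by a computation for a single layer and the convergence of bounded monotone sequences.

| Task | Nachum et al. | This paper |
|---|---|---|
| Structure of the rows | eventually at most three values | only monotonicity is used |
| Collapse of the interior points | decay rates of the classes of rows | one identity |
| Existence of the limits | sums over descendants | monotone convergence |
| Bound on the norm ratio | $3/(n-2)$ | $\sqrt{2/((n-1)^2+1)}$, optimal |

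There are two statements:

- Lemma 2, in Section I, gives the effect of one layer on three distances.
- Theorem 3, in Section II, is the theorem of [4] with sharpened constants.

**Complete proofs are given in the Appendix, and they rely on no cited result.**

> **Notation.** Columns are written in boldface, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\angle$ are the Euclidean inner product, norm and angle. An index $i$ is *interior* if $1<i<n$. In a vector equation, $o(1)$ stands for a vector whose norm tends to zero as $t\to\infty$, with $n$ fixed. Throughout,
> $$N=(n-1)^2+1,\qquad \lambda=\frac{N}{n^2}=1-\frac{2(n-1)}{n^2}.$$

### Related Work

The model and the theorem are due to [4], whose proof is the only earlier one we know of. We keep their observation that the rows stay ordered, and their deduction that the two extreme columns are orthogonal. The factor $\lambda$ and expressions of the form (6) below also appear in their computation for two-valued rows. What we add is items (b) and (c) of Lemma 2 and the proof built on them. Showing that a quantity vanishes because it is the decrement of a nonnegative sequence is the standard Lyapunov argument.

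Daneshmand et al. [1, 2] studied how the rescaling component of BN affects rank and orthogonality. Yang et al. [6] described a related winner-take-all effect for full BN with rapidly growing activations. The map $z\mapsto(\operatorname{ReLU}(z),\operatorname{ReLU}(-z))$ in (1) is the concatenated ReLU of Shang et al. [5].

## I. One Layer of Recentering and ReLU

Each row of a layer produces two rows of the next layer, independently of the other rows. Inner products of columns are sums over rows, so we can compute their evolution one row at a time.

**Definition 1 (children, monotone rows).** The *children* of a row $r=(r_1,\dots,r_n)$ with mean $m$ are the rows $\operatorname{ReLU}(r-m)$ and $\operatorname{ReLU}(m-r)$. A row is *monotone* if it is nondecreasing or nonincreasing.

The gap between two entries of a row is divided between its two children. If it is divided in the proportion $1:(n-1)$, its contribution to the squared distance is multiplied by $\lambda$. In a monotone row, the first and last gaps are divided at least this unevenly, and the gap between the two ends is divided at least this evenly. The lemma makes this precise.

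**Lemma 2.** *Let $X=(\mathbf x_1|\cdots|\mathbf x_n)$, with $n\ge2$, have monotone rows. Let $X'=(\mathbf x'_1|\cdots|\mathbf x'_n)$ be obtained from $X$ by one step of (1).*

*(a) The rows of $X'$ are monotone, $\langle\mathbf x'_1,\mathbf x'_n\rangle=0$, and $\|\mathbf x'_k\|=\|\mathbf x_k-\bar{\mathbf x}\|$ for every $k$.*

*(b) The first and last gaps satisfy*

$$
\|\mathbf x'_2-\mathbf x'_1\|^2\ge\lambda\|\mathbf x_2-\mathbf x_1\|^2,\qquad \|\mathbf x'_n-\mathbf x'_{n-1}\|^2\ge\lambda\|\mathbf x_n-\mathbf x_{n-1}\|^2 .
$$

*(c) The distance between the extreme points satisfies*

$$
\|\mathbf x'_n-\mathbf x'_1\|^2=\lambda\|\mathbf x_n-\mathbf x_1\|^2-\frac{2}{n^2}\sum_{i,j=2}^{n-1}\langle\mathbf x_i-\mathbf x_1,\ \mathbf x_n-\mathbf x_j\rangle .
$$

**Example.** For $X=(0,1,3)$ we have $\lambda=\frac59$, and the children are $(0,0,\frac53)$ and $(\frac43,\frac13,0)$. Item (b) reads $1\ge\frac59$ and $\frac{26}9\ge\frac{20}9$. Item (c) reads $\frac{41}9=\frac59\cdot9-\frac29\cdot1\cdot2$.

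## II. The Limiting Geometry

We now let the depth grow. The outer bounds in items 3 and 4 below are those of [4], where the input entries are assumed distinct and increasingly ordered.

**Theorem 3.** *Let $n\ge3$, let $X^{(0)}=(x_1,\dots,x_n)$ satisfy $x_1<x_2\le\dots\le x_{n-1}<x_n$, and define $X^{(t)}$ by (1). There is an index $e\in\{1,n\}$ such that, for all interior $i$ and $j$, the limits below exist and the following hold.*

1. $\angle(\mathbf x_1^{(t)},\mathbf x_n^{(t)})=\pi/2$ *for every* $t\ge1$.

2. $\displaystyle\lim_{t\to\infty}\angle(\mathbf x_i^{(t)},\mathbf x_j^{(t)})=0.$

3. $\displaystyle\lim_{t\to\infty}\frac{\|\mathbf x_i^{(t)}\|}{\|\mathbf x_e^{(t)}\|}\le\sqrt{\frac2N}\le\frac3{n-2}.$

4. $\displaystyle\frac\pi2\ge\lim_{t\to\infty}\angle(\mathbf x_i^{(t)},\mathbf x_e^{(t)})\ge\arccos\frac1{\sqrt{2N}}\ge\frac\pi2-\frac{\sqrt2\,\pi}{n-2}.$

For $n=2$ only item 1 has content, and its proof is unchanged.

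*Interpretation of the theorem.* Divide layer $t$ by $\lambda^{t/2}$. The proof shows that the interior points then merge, and that the two extreme points sit at the ends of two perpendicular arms leaving this cluster. The escaping point $e$ is at the end of the longer arm. Each arm pulls the batch mean away from the cluster by only $1/n$ of its length. Recentering therefore leaves the cluster near the origin and the point $e$ far from it.

**Remark (optimality).** The bounds $\sqrt{2/N}$ and $\arccos(1/\sqrt{2N})$ are attained whenever the input is symmetric about its mean. Reflecting the input about its mean only exchanges its two children, and for a symmetric input this reflection reverses the order of the columns. Hence the two arms have equal length, which is the case $\rho=1$ of (6).

**Remark (higher input dimension).** A remark in [4] extends the theorem to inputs with several rows, when column $1$ is the strict minimum and column $n$ the strict maximum of every row. This follows from our proof as well. The limits (4) and (5) hold for each input row separately, whatever the order of its interior entries. Inner products and squared distances add over the input rows, so (4) and (5) hold for the whole batch with the constants $A$ and $B$ summed. The last step of the proof uses nothing else.

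## Discussion

The limiting geometry of the batch can be found without knowing the limiting form of any neuron. In particular, the three-value theorem of [4] is bypassed here rather than reproved. We do not derive a rate of convergence, and the original theorem asserts none.

The argument depends on all neurons ranking the batch in the same order, up to reversal and ties. Gaussian weights mix the rows and destroy this property. It would be interesting to find a replacement for Lemma 2(c) in that setting.

## References

[1] H. Daneshmand, J. Kohler, F. Bach, T. Hofmann and A. Lucchi. Batch normalization provably avoids rank collapse for randomly initialised deep networks. *NeurIPS*, 2020. arXiv:2003.01652.

[2] H. Daneshmand, A. Joudaki and F. Bach. Batch normalization orthogonalizes representations in deep random networks. *NeurIPS*, 2021. arXiv:2106.03970.

[3] S. Ioffe and C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. *ICML*, 2015.

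[4] I. Nachum, M. Bondaschi, M. Gastpar and A. Khina. Batch normalization decomposed. arXiv:2412.02843, 2024.

[5] W. Shang, K. Sohn, D. Almeida and H. Lee. Understanding and improving convolutional neural networks via concatenated rectified linear units. *ICML*, 2016. arXiv:1603.05201.

[6] G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein and S. S. Schoenholz. A mean field theory of batch normalization. *ICLR*, 2019. arXiv:1902.08129.

## Appendix A. Proof of Lemma 2

Squared norms and inner products add over rows, so it suffices to treat a single row $r$, with mean $m$. Replacing $r$ by $-r$ exchanges the children and changes none of the quantities in the lemma. We may therefore assume that $r_1\le\dots\le r_n$.

**(a)** Each child is a monotone function of $r$, so it is a monotone row. Since $r_1\le m\le r_n$, the extreme columns are

$$
\mathbf x_1'=(0,\ m-r_1)^T,\qquad \mathbf x_n'=(r_n-m,\ 0)^T, \tag{2}
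$$

and these are orthogonal. The formula for the norms is the identity $\operatorname{ReLU}(z)^2+\operatorname{ReLU}(-z)^2=z^2$.

**(b)** Put $g=r_2-r_1$ and $s=\operatorname{ReLU}(r_2-m)$. Then $\mathbf x_2'=(s,\ s+m-r_2)^T$, so $\mathbf x_2'-\mathbf x_1'=(s,\ s-g)^T$. Since

$$
m\ge\frac{r_1+(n-1)r_2}{n}=r_2-\frac gn,
$$

we have $0\le s\le g/n$. The function $s^2+(g-s)^2$ decreases on $[0,g/2]$, so it is at least its value at $g/n$, which is $\lambda g^2$. Reversing the order of the columns gives the second inequality.

**(c)** Put

$$
h=r_n-r_1,\qquad P=\frac1n\sum_{i=2}^{n-1}(r_i-r_1),\qquad Q=\frac1n\sum_{j=2}^{n-1}(r_n-r_j).
$$

Then $m-r_1=h/n+P$, $\;r_n-m=h/n+Q$, and $P+Q=(n-2)h/n$. By (2),

$$
\|\mathbf x'_n-\mathbf x'_1\|^2=h^2-2(m-r_1)(r_n-m)=h^2-2\Big(\frac{n-1}{n^2}h^2+PQ\Big)=\lambda h^2-2PQ .
$$

This is the claimed identity. ∎

## Appendix B. Proof of Theorem 3

Set $\mathbf y_k^{(t)}=\lambda^{-t/2}\mathbf x_k^{(t)}$, which changes neither angles nor norm ratios. We omit the superscript when it is $t$, and write

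$$
\mathbf u=\mathbf y_1-\mathbf y_2,\qquad \mathbf v=\mathbf y_n-\mathbf y_{n-1},\qquad D_t=\|\mathbf y_n-\mathbf y_1\|^2 .
$$

By Lemma 2(a), the rows are monotone at every layer.

**Step 1: the interior points merge.** Lemma 2(c) gives

$$
D_t-D_{t+1}=\frac2N\sum_{i,j=2}^{n-1}\langle\mathbf y_i-\mathbf y_1,\ \mathbf y_n-\mathbf y_j\rangle. \tag{3}
$$

Every summand is nonnegative, because $(r_i-r_1)(r_n-r_j)\ge0$ in a monotone row. Thus $D_t$ is nonincreasing and nonnegative, so it converges, and every summand in (3) tends to zero.

For $j\le i$, a monotone row also satisfies $(r_i-r_j)^2\le(r_i-r_1)(r_n-r_j)$. Hence the summand $(i,j)$ is at least $\|\mathbf y_i-\mathbf y_j\|^2$. The summand $(2,n-1)$ equals $-\langle\mathbf u,\mathbf v\rangle$. Therefore

$$
\|\mathbf y_i-\mathbf y_j\|\to0\ \text{ for all interior } i,j,\qquad \langle\mathbf u,\mathbf v\rangle\to0. \tag{4}
$$

**Step 2: the arm lengths converge.** The quantities $\|\mathbf u\|^2$ and $\|\mathbf v\|^2$ are positive at $t=0$, and they are nondecreasing in $t$ by Lemma 2(b). Since the rows are monotone, both are at most $D_t\le D_0$. Hence

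$$
\|\mathbf u\|^2\to A,\qquad\|\mathbf v\|^2\to B,\qquad\text{with } 0<A,B<\infty .
$$

In particular, every layer has a nonconstant row. The mean of such a row differs from both of its end entries. By Lemma 2(a), the extreme columns of the next layer are nonzero and orthogonal. This proves item 1.

**Step 3: norms and inner products.** Fix an interior $i$. By (4), we have $\mathbf y_1=\mathbf y_i+\mathbf u+o(1)$ and $\mathbf y_n=\mathbf y_i+\mathbf v+o(1)$, and every other column is $\mathbf y_i+o(1)$. Summing the columns gives

$$
n(\mathbf y_i-\bar{\mathbf y})=-\mathbf u-\mathbf v+o(1),\qquad n(\mathbf y_1-\bar{\mathbf y})=(n-1)\mathbf u-\mathbf v+o(1).
$$

By Lemma 2(a), $\|\mathbf y_k^{(t+1)}\|^2=\|n(\mathbf y_k-\bar{\mathbf y})\|^2/N$ for every $k$. Since $\mathbf u$ and $\mathbf v$ are bounded and $\langle\mathbf u,\mathbf v\rangle\to0$, we obtain the first two of the limits

$$
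\|\mathbf y_i\|^2\to\frac{A+B}N,\qquad \|\mathbf y_1\|^2\to\frac{(n-1)^2A+B}N,\qquad \langle\mathbf y_i,\mathbf y_1\rangle\to\frac BN. \tag{5}
$$

The third follows from $2\langle\mathbf y_i,\mathbf y_1\rangle=\|\mathbf y_i\|^2+\|\mathbf y_1\|^2-\|\mathbf y_1-\mathbf y_i\|^2$ and $\|\mathbf y_1-\mathbf y_i\|^2\to A$. The same limits hold for $\mathbf y_n$ in place of $\mathbf y_1$, with $A$ and $B$ exchanged.

**Step 4: the bounds.** The interior columns have a common positive limiting norm by (5), and their mutual distances vanish by (4). This proves item 2.

By symmetry, assume $A\ge B$. Take $e=1$ and put $\rho=B/A\in(0,1]$. Then (5) gives

$$
\frac{\|\mathbf y_i\|^2}{\|\mathbf y_1\|^2}\to\frac{1+\rho}{(n-1)^2+\rho},\qquad
\cos\angle(\mathbf y_i,\mathbf y_1)\to\sqrt{\frac{\rho}{1+\rho}\cdot\frac{\rho}{(n-1)^2+\rho}}. \tag{6}
$$

Both limits are positive and increasing in $\rho$. At $\rho=1$ they equal $2/N$ and $1/\sqrt{2N}$, respectively. This proves the sharp bounds in items 3 and 4. The outer bounds follow from $\sqrt N\ge n-2$ and from $\arccos z\ge\frac\pi2-\frac\pi2z$ for $z\in[0,1]$. ∎
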